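\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{graphicx}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Alg}{\mathtt{AdaPR}}

\begin{document}

\title{Randomized Non-Disruptive Fault Recovery for Real-Time Offloading in Mobile Edge Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies recovery from server and backhaul faults for deadline-constrained task offloading in Mobile Edge Computing (MEC). Rescheduling from scratch interrupts services that a fault did not touch. We ask how much utility must be given up if such services are never stopped, moved, or resized. The tasks are known, and an arbitrary sequence of permanent faults, independent of the scheduler's random choices, is revealed online to one scheduler. Given a utility target $V$, our randomized polynomial-time algorithm $\Alg$ has expected utility at least $V/1600$ after every fault, for as long as optimal rescheduling can still reach $V$. The constant does not depend on the number of faults, the system size, or the range of utilities, and it approaches $1/24$ for small demands. If each task has a single utility value, $O(1/\varepsilon^2)$ times the capacity raises the guarantee to $(1-\varepsilon)V$. Without a target, we lose a factor $O(\Lambda\log^2\Lambda)$ against optimal rescheduling, where $\Lambda=2+\log_2R$ and $R$ is the factor by which faults have reduced the optimum. A loss of $\Omega(\Lambda/\log\Lambda)$ is unavoidable. We also prove that no constant guarantee is possible for deterministic policies, or against a benchmark that may use repaired servers.
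\end{abstract}

\section{Introduction}\label{sec:intro}
Vehicles, cameras, and other End Devices (EDs) increasingly run inference tasks that are too demanding for their own hardware. Mobile Edge Computing (MEC) lets an ED send such a task over a wireless link to an Edge Server (ES). That ES can run the task or pass it to another ES over a wired backhaul. The scheduler must choose both ESs, and the bandwidth and computation that the task receives, so that the result arrives on time. This is the forwarding-enabled Deadline-constrained task Offloading and resource Allocation Problem (DOAP).

Gao \emph{et al.}~\cite{gao2026} recently studied this problem when ESs and backhaul links can fail. They gave a $\frac1{10}$-approximation algorithm, $\mathtt{FastSA}$, for the static problem, together with a recovery framework. In that framework, a topology change makes every ES that hears of it terminate its services, after which a new schedule is computed. The approximation ratio thus survives a fault, but one broken link interrupts every offloaded task in the network.

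A real-time system would rather leave healthy services alone. The difficulty is that every placement then becomes a commitment of unknown length. Capacity given to a task of low utility may later be the only capacity that a much more valuable task can reach. This resembles online admission control, where irrevocable decisions cost a logarithmic factor~\cite{aap,bn}. It is natural to expect the same cost for recovery, or a cost that grows with the number of faults.

In this paper, we show that a fixed utility target can be protected at constant cost. The reason is that faults only remove options, so a schedule that is feasible after the last fault was feasible all along. The scheduler does not know which schedule this is, but it can hedge against all remaining candidates at once. Throughout, the tasks are known in advance, and the faults are permanent, are reported to one scheduler, and do not depend on its random choices. Our contributions are as follows.
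\begin{itemize}
\item We give a randomized polynomial-time algorithm, $\Alg$, that never disturbs a surviving service. After any number of faults, its expected utility is at least $V/1600$, provided that optimal rescheduling can still reach the given target $V$ (Theorem~\ref{thm:main}). If each service uses at most $d$ shared resources and its demands are sufficiently small, the fraction is $(1-\varepsilon)/(8d+8)$. The DOAP has $d=2$.
\item We remove the target at a loss of $O(\Lambda\log^2\Lambda)$, where $\Lambda=2+\log_2R$ and the faults have reduced the optimum by a factor $R$ (Theorem~\ref{thm:track}). In particular, recovery without disruption is within a constant factor of optimal rescheduling while a constant fraction of the original optimum remains attainable. When each task has one utility value, $O(1/\varepsilon^2)$ times the capacity gives expected utility $(1-\varepsilon)V$ for a target $V$ (Theorem~\ref{thm:spare}).
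\item We prove that a constant guarantee needs randomization (Theorem~\ref{thm:det}). We also prove that the dependence on $\Lambda$ is optimal up to a power of $\log\Lambda$, and that the benchmark cannot be allowed to use repaired ESs (Theorem~\ref{thm:many}). For small demands and arbitrary deletions of options, the order $1/d$ is optimal (Theorem~\ref{thm:d}).
\end{itemize}

\section{Related Works}\label{sec:related}
\begin{table}[t]
\caption{Approaches to packing under change}
\label{tab:related}
\centering
\resizebox{\columnwidth}{!}{
\begin{tabular}{|l|c|c|}
\hline
Approach & Revokes valid choices & Loss \\ \hline
Re-solving \cite{gao2026,korupolu,bkns} & yes & constant \\ \hline
Dynamic matching \cite{bgs,cst,bbls} & yes & $1+\varepsilon$ \\ \hline
Online admission \cite{aap,bn,korupolu} & no & logarithmic \\ \hline
Online packing/covering \cite{abfp} & no & polylogarithmic \\ \hline
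This paper (fixed target) & no & constant \\ \hline
\end{tabular}}
\end{table}

Table~\ref{tab:related} groups the closest studies by whether a choice that is still valid may be revoked. The first two rows allow this. The static DOAP has the $\frac1{10}$-approximation of~\cite{gao2026}, and it is closely related to coupled placement~\cite{korupolu} and column-sparse packing~\cite{bkns}. Decremental matching algorithms~\cite{bgs,cst} spread a fractional solution so that deletions damage it slowly, and then recompute it. Low-recourse algorithms~\cite{bbls,fkls} limit the number of changes but do not forbid them.

The next two rows forbid revocation. Online admission algorithms~\cite{aap,bn,korupolu} handle arriving requests, and their loss is logarithmic in the system size or the range of the data. The fractional version of our problem can be relaxed to an online mixed packing and covering program, with one covering constraint per fault. The general guarantee for such programs is polylogarithmic~\cite{abfp}.

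Other studies address faults directly. Primary-backup scheduling~\cite{ghosh} and reroutable flows~\cite{mmo} set capacity aside for a single failure at a time. Khodabandehlou \emph{et al.}~\cite{repair} compare repair policies that move different portions of a workflow schedule. We know of no earlier guarantee for non-disruptive recovery that is independent of the system size, the utilities, and the number of faults, even for weighted bipartite matching.

Several of our tools are borrowed. Admission at rising prices follows~\cite{aap}. Minimizing the worst case of a potential is standard in online learning~\cite{rss}, and our quadratic reservation costs were suggested by the quadratic scoring rule~\cite{brier}. The rounding combines sampling and alteration~\cite{bkns} with a random choice between light and heavy demands~\cite{fsz}. Nested random survivor sets are a standard lower-bound device~\cite{anr}. The main new ingredient is the reservation rule of Theorem~\ref{thm:reserve}, whose guarantee does not depend on the number of price levels.

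\section{System Model and Problem Formulation}\label{sec:model}
We use the service-instance formulation of~\cite{gao2026}. A \emph{service instance} $\ell$ specifies a task, an offload-ES, a process-ES, the bandwidth and computation allocated on them, an offloading mode, and an inference model, such that the deadline is met. It has a utility $u(\ell)>0$. The set $\cL$ of all $n$ instances is given explicitly, with rational data. The static problem $\mathbf P$ is to select at most one instance per task, within the capacity of every ES, so as to maximize total utility.

We call the bandwidth of an ES and its computational capacity \emph{shared resources}. Let $a_{j\ell}\in[0,1]$ be the fraction of resource $j$ that $\ell$ demands. We allow each instance to use up to $d\ge1$ shared resources, so $d=2$ in $\mathbf P$. Larger $d$ covers pipelines and capacitated backhaul links. We also regard each task as a resource, on which each of its instances has demand $1$. Every instance then uses at most $k=d+1$ resources. A \emph{schedule} is a set $\cS\subseteq\cL$ with $\sum_{\ell\in\cS}a_{j\ell}\le1$ for all $j$. We write $u(\cS)=\sum_{\ell\in\cS}u(\ell)$, and $u(x)=\sum_\ell u(\ell)x_\ell$ for a vector $x$. Table~\ref{tab:notation} lists the main symbols.

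\begin{table}[t]
\caption{Notation}
\label{tab:notation}
\centering
\begin{tabular}{cl}
\toprule
symb. & definition \\ \midrule
$\cL_t$ & instances alive at step $t$; $n=|\cL_0|$ \\
$u(\ell)$, $a_{j\ell}$ & utility of $\ell$; its demand on resource $j$ \\
$d$, $k$ & shared resources per instance; $k=d+1$ \\
$\OPT_t$ & utility of optimal rescheduling at step $t$ \\
$\cK_t$ & alive fractional schedules of utility $V$ \\
$p_i$, $I$ & price of level $i$; number of levels \\
$\mu_{ji}$ & capacity of $j$ reserved for sale at price $p_i$ \\
$z^t$, $\cS_t$ & fractional and actual schedule at step $t$ \\
\bottomrule
\end{tabular}
\end{table}

\textit{Fault Model.} An instance is \emph{alive} while both of its ESs work and the surviving backhaul has a path short enough for its deadline. Permanent faults therefore produce a chain
\[
\cL=\cL_0\supsetneq\cL_1\supsetneq\cL_2\supsetneq\cdots
\]
of alive sets, where we ignore faults that kill no instance. Our algorithms work for every such chain. They thus also cover simultaneous faults, departing tasks, and permanent losses of channel quality. The chain is fixed in advance, and the scheduler learns $\cL_t$ at step $t$. Let $\OPT_t$ be the largest utility of a schedule contained in $\cL_t$.

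\begin{definition}[Non-Disruptive Policy]
A policy outputs a schedule $\cS_t\subseteq\cL_t$ at each step $t\ge0$, without knowing later faults. It is \emph{non-disruptive} if $\cS_{t-1}\cap\cL_t\subseteq\cS_t$ for all $t\ge1$. It \emph{guarantees a fraction $\rho$ of a target $V>0$} if, for every fault sequence and every $t$,
\[
\OPT_t\ge V\quad\Longrightarrow\quad\E[u(\cS_t)]\ge\rho V .
\]
\end{definition}

A task whose instance dies may be served again by another instance. To describe the ways in which the target can still be met, let $\cK_t$ be the polytope of vectors $x$ satisfying
\begin{subequations}\label{eq:K}
\begin{align}
&u(x)=V,\\
&\textstyle\sum_\ell a_{j\ell}x_\ell\le1\quad\text{for every resource }j,\\
&x\ge0,\qquad x_\ell=0\quad\text{for }\ell\notin\cL_t .
\end{align}
\end{subequations}
We have $\cK_t\supseteq\cK_{t+1}$. If $\OPT_t\ge V$, then scaling down an optimal schedule shows that $\cK_t\ne\emptyset$.

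\section{Adaptive Price Reservation Algorithm}\label{sec:alg}
This section presents the Adaptive Price Reservation algorithm, $\Alg$ (Algorithm~\ref{alg:main}). At every step it calls three procedures. $\mathtt{Reserve}$ sets aside parts of each resource for sale at different prices, and never withdraws a reservation. $\mathtt{Admit}$ fills the reserved capacity with a fractional schedule. $\mathtt{Round}$ turns that schedule into running services. Only the last procedure is randomized.

\subsection{Price Reservation}
Fix rational parameters $\beta\ge1$ and $\eta\in(0,1]$, and let $u_{\min}=\min_\ell u(\ell)$. Define the prices
\[
p_i=\frac{\eta\,u_{\min}}{\beta}(1+\eta)^{i-1},\qquad i=1,\dots,I+1,
\]
where $I$ is the least positive integer such that $a_{j\ell}p_{I+1}\ge u(\ell)$ whenever $a_{j\ell}>0$. A \emph{reservation} is an array $\mu\ge0$ with $\sum_{i=1}^I\mu_{ji}\le1$ for every $j$. It offers a \emph{slot} of size $\mu_{ji}$ on resource $j$ at unit price $p_i$.

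A \emph{cutoff vector} $c$ assigns a level $c_j\in\{1,\dots,I+1\}$ to each resource. It describes a state in which the slots below $c_j$ are sold out. Define
\begin{align*}
\Rev(\mu,c)&=\textstyle\sum_j\sum_{i<c_j}p_i\mu_{ji},\\
\Loss(x,c)&=\textstyle\sum_j\sum_\ell x_\ell\min\{u(\ell),a_{j\ell}p_{c_j}\}.
\end{align*}
The first quantity is the revenue from these slots. The second will bound the utility of the instances of $x$ that are priced out. We want the revenue to pay for the loss for \emph{every} cutoff vector, since faults can empty the slots in an arbitrary pattern.

The demand of $x\in\cK_0$ on resource $j$ at level $i\le I$ is
\[
D_{ji}(x)=\sum_\ell x_\ell\,\frac{\min\{u(\ell),a_{j\ell}p_{i+1}\}-\min\{u(\ell),a_{j\ell}p_i\}}{\eta p_i}.
\]
Each numerator lies in $[0,\eta p_ia_{j\ell}]$, and the numerators for fixed $j,\ell$ sum over $i$ to at most $u(\ell)$. Hence
\begin{equation}\label{eq:D}
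0\le D_{ji}(x)\le1,\qquad\textstyle\sum_{j,i}\eta p_iD_{ji}(x)\le kV .
\end{equation}

Capacity is reserved in blocks. Each pair $(j,i)$ has $I$ blocks, and block $s$ has height $h_s=(2s-1)/I^2$. The first $s$ blocks thus have total height $(s/I)^2$. The state of $\mathtt{Reserve}$ is an array $f$, where $f_{jis}\in[0,1]$ is the fraction of block $s$ that has been taken. Put
\[
m_{ji}(f)=\textstyle\sum_sh_sf_{jis},\qquad\sigma^t_j(f)=b_t-\eta\sum_im_{ji}(f),
\]
where $b_t=\beta+\eta t/n$. We think of $\sigma^t_j$ as the unspent budget of resource $j$. The slow growth of $b_t$ only absorbs numerical rounding. The potential is $\Phi^t=\sum_j\Phi^t_j$, where
\begin{equation}\label{eq:phi}
\Phi^t_j(x,f)=\frac1{\sigma^t_j(f)}\sum_{i,s}\frac{\eta p_i}{I}\,D_{ji}(x)\,(1-f_{jis}).
\end{equation}
Taking the first fraction $\xi$ of the blocks of a level removes a fraction $\xi$ of its term in the sum, but spends only $\eta\xi^2$ of the budget. This square will make the shortfalls of all levels summable.

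Start from $f^{-1}=0$. At step $t$, the permitted states form the set
\[
\cF_t=\{f:\ f^{t-1}\le f\le1,\ \ \sigma^t_j(f)>0\text{ for all }j\}.
\]
If $\cK_t\ne\emptyset$, $\mathtt{Reserve}$ computes a \emph{saddle point} $(x^t,f^*)\in\cK_t\times\cF_t$. This means that, for all $x\in\cK_t$ and $f\in\cF_t$,
\begin{equation}\label{eq:saddle}
\Phi^t(x,f^*)\le\Phi^t(x^t,f^*)\le\Phi^t(x^t,f).
\end{equation}
It obtains $f^t$ by rounding each entry of $f^*$ up to a multiple of $1/(nI)$. If $\cK_t=\emptyset$, it keeps $f^t=f^{t-1}$. It returns
\begin{equation}\label{eq:mu}
\mu^t_{ji}=\eta\,m_{ji}(f^t)/(\beta+\eta).
\end{equation}

\begin{algorithm}[t]
\caption{Step $t$ of $\Alg$}\label{alg:main}
\SetKwProg{Fn}{}{:}{}
\SetAlgoNoEnd
Call $\mathtt{Reserve}$, $\mathtt{Admit}$, and $\mathtt{Round}$ in this order\;
\BlankLine
\Fn{$\mathtt{Reserve}$}{
 \If{$\cK_t\ne\emptyset$}{
  Find $(x^t,f^*)$ satisfying Eq.~\eqref{eq:saddle}\;
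  $f\leftarrow f^*$ rounded up to multiples of $1/(nI)$\;}
 Set the slot sizes by Eq.~\eqref{eq:mu}\;}
\Fn{$\mathtt{Admit}$}{
 For each $\ell\notin\cL_t$, set $z_\ell\leftarrow0$ and free its space\;
 \While{some $\ell\in\cL_t$ has $u(\ell)>\sum_ja_{j\ell}p_{c_j}$}{
  Raise $z_\ell$, filling each slot $(j,c_j)$ at rate $a_{j\ell}$, until one of them is full; update $c$\;}}
\Fn{$\mathtt{Round}$}{
 Each task with no alive proposal draws by Eq.~\eqref{eq:draw}\;
 Go through the compatible proposals that are not running, and start each one that fits\;}
\end{algorithm}

\begin{proposition}\label{prop:saddle}
If $\cK_t\ne\emptyset$ and $f^{t-1}\in\cF_t$, then a saddle point exists and can be found by linear programming.
\end{proposition}
\begin{proof}
We use the Charnes--Cooper substitution~\cite{cc}: $\tau_j=1/\sigma^t_j(f)$ and $y_{jis}=\tau_j(1-f_{jis})$. It maps $\cF_t$ into the polyhedron
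\begin{gather*}
\tau_j\ge0,\qquad0\le y_{jis}\le\tau_j(1-f^{t-1}_{jis}),\\
\textstyle b_t\tau_j-\eta\sum_{i,s}h_s(\tau_j-y_{jis})=1 .
\end{gather*}
These constraints exclude $\tau_j=0$, so the map is a bijection. The potential becomes $\sum_{j,i,s}(\eta p_i/I)D_{ji}(x)y_{jis}$, which is bilinear and nonnegative. Consider minimizing, over the polyhedron, its maximum over $\cK_t$. Dualizing the inner maximum gives a feasible linear program that is bounded below by zero. Its dual is the corresponding max-min problem. By strong duality, optimal solutions of the two programs form a saddle point.
\end{proof}

\begin{theorem}\label{thm:reserve}
The arrays $\mu^0\le\mu^1\le\cdots$ are reservations. Whenever $\cK_t\ne\emptyset$, the point $x^t\in\cK_t$ satisfies, for every cutoff vector $c$,
\begin{equation}\label{eq:cover}
\Loss(x^t,c)\le(\beta+\eta)\,\Rev(\mu^t,c)+\frac{(2+4\eta)kV}{\beta}.
\end{equation}
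\end{theorem}
\begin{proof}
\textbf{Step 1: the potential stays small.} We show by induction that, whenever $\cK_t\ne\emptyset$,
\begin{equation}\label{eq:inv}
f^{t-1}\in\cF_t\quad\text{and}\quad\max_{x\in\cK_t}\Phi^t(x,f^{t-1})\le kV/\beta .
\end{equation}
For $t=0$ this follows from Eq.~\eqref{eq:D}. Suppose it holds at step $t$. Proposition~\ref{prop:saddle} applies, and Eq.~\eqref{eq:saddle} with $f=f^{t-1}$ gives
\begin{equation}\label{eq:small}
\Phi^t(x,f^*)\le\Phi^t(x^t,f^*)\le kV/\beta\quad\text{for all }x\in\cK_t .
\end{equation}
Since $\sum_sh_s=1$, rounding up increases $\eta\sum_im_{ji}$ by at most $\eta/n=b_{t+1}-b_t$. Therefore $\sigma^{t+1}_j(f^t)\ge\sigma^t_j(f^*)>0$. Rounding up does not increase the sum in Eq.~\eqref{eq:phi}, so $\Phi^{t+1}(x,f^t)\le\Phi^t(x,f^*)$. As $\cK_{t+1}\subseteq\cK_t$, Eq.~\eqref{eq:inv} follows for step $t+1$.

If $\cK_t\ne\emptyset$, then $t\le n-1$, and so $\eta\sum_im_{ji}(f^t)<b_{t+1}\le\beta+\eta$. Thus $\mu^t$ is a reservation. It is nondecreasing in $t$ because $f^t$ is.

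\textbf{Step 2: the potential bounds the shortfall.} Fix a resource $j$, and write $\phi_j=\Phi^t_j(x^t,f^*)$, $D_i=D_{ji}(x^t)$, and $m_i=m_{ji}(f^*)$. We claim that
\begin{equation}\label{eq:short}
\textstyle\sum_{i=1}^I\eta p_i\max\{D_i-m_i,0\}\le(2+3\eta)\phi_j .
\end{equation}
Fix a level $i$. If all its blocks are fully taken, then $m_i=1\ge D_i$. Otherwise, let $s$ be the first index with $f^*_{jis}<1$, and put $\xi=(s-1)/I$. Then $m_i\ge\xi^2$. A small increase of $f^*_{jis}$ stays in $\cF_t$, so by Eq.~\eqref{eq:saddle},
\[
0\le\frac{\partial\Phi^t}{\partial f_{jis}}(x^t,f^*)=\frac{\eta}{\sigma^t_j(f^*)}\Bigl(h_s\phi_j-\frac{p_iD_i}{I}\Bigr).
\]
With $w=\phi_j/p_i$, this says that $D_i\le(2\xi+1/I)w$. Hence
\[
D_i-m_i\le2\xi w-\xi^2+w/I\le w^2+w/I .
\]
We also have $D_i-m_i\le1$. The left side of Eq.~\eqref{eq:short} is therefore at most
\[
\sum_{i:\,p_i\le\phi_j}\eta p_i+\sum_{i:\,p_i>\phi_j}\frac{\eta\phi_j^2}{p_i}+\sum_{i=1}^I\frac{\eta\phi_j}{I}.
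\]
Each of the first two sums is geometric with ratio $1+\eta$ and largest term at most $\eta\phi_j$, so each is at most $(1+\eta)\phi_j$. The last sum equals $\eta\phi_j$. This proves Eq.~\eqref{eq:short}.

\textbf{Step 3: summing over resources.} By telescoping, the contribution of resource $j$ to $\Loss(x^t,c)$ is
\[
\textstyle\sum_\ell x^t_\ell\min\{u(\ell),a_{j\ell}p_1\}+\sum_{i<c_j}\eta p_iD_{ji}(x^t).
\]
The first terms add up, over all $j$, to at most $kp_1V/u_{\min}=\eta kV/\beta$. By Eqs.~\eqref{eq:mu} and~\eqref{eq:short} and $f^*\le f^t$, the second term is at most $(\beta+\eta)\sum_{i<c_j}p_i\mu^t_{ji}+(2+3\eta)\phi_j$. Finally, $\sum_j\phi_j\le kV/\beta$ by Eq.~\eqref{eq:small}. Adding these bounds gives Eq.~\eqref{eq:cover}.
\end{proof}

\subsection{Fractional Admission}
$\mathtt{Admit}$ maintains a vector $z$, initially zero, and records how much of each slot is occupied by each instance. At every moment, $c_j$ is the lowest level of $j$ whose slot has free space, or $I+1$ if there is none. The procedure first removes the dead instances. It then repeatedly picks an alive instance $\ell$ that is \emph{affordable}, meaning that
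\[
u(\ell)>\textstyle\sum_ja_{j\ell}p_{c_j}.
\]
By the choice of $I$, every resource used by an affordable instance has $c_j\le I$. The procedure raises $z_\ell$, placing the new load in the slots $(j,c_j)$, until one of them is full. Each iteration fills a slot, so the loop ends. Let $z^t$ and $c^t$ be the values at its end.

\begin{theorem}\label{thm:frac}
The vector $z^t$ is supported on $\cL_t$, satisfies $\sum_\ell a_{j\ell}z^t_\ell\le1$ for all $j$, and has $z^t_\ell\ge z^{t-1}_\ell$ for all $\ell\in\cL_t$. If $\beta=4k$ and $\cK_t\ne\emptyset$, then
\[
u(z^t)\ge(1-3\eta)V/(8k).
\]
\end{theorem}
\begin{proof}
Only dead instances are removed, slots never shrink, and all load lies in slots. This gives the first statement.

Every increase of $z_\ell$ adds at least as much utility as the price of the space that it takes. When an instance dies, its utility and its space are removed together. So $u(z^t)$ is at least the total price of the occupied space. All slots below the cutoffs are full, and thus
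\begin{equation}\label{eq:rev}
\Rev(\mu^t,c^t)\le u(z^t).
\end{equation}
When the loop ends, each $\ell\in\cL_t$ has $u(\ell)\le\sum_ja_{j\ell}p_{c^t_j}$. This remains true if each summand is capped at $u(\ell)$. Multiplying by $x^t_\ell$ and summing gives $V\le\Loss(x^t,c^t)$. Theorem~\ref{thm:reserve} now yields
\begin{equation}\label{eq:key}
V\le(\beta+\eta)\,u(z^t)+(2+4\eta)kV/\beta .
\end{equation}
For $\beta=4k$ we obtain $u(z^t)\ge\frac{1-2\eta}{8k+2\eta}V\ge\frac{1-3\eta}{8k}V$.
\end{proof}

\subsection{Non-Disruptive Rounding}
Fix $\theta\in(0,1]$. Each task holds at most one of its instances as its \emph{proposal}, and keeps it until that instance dies. Let $A$ be the set of alive instances of a task at step $t$, and let $z^{-1}=0$. If the task has no alive proposal, it draws $\ell\in A$ with probability
\begin{equation}\label{eq:draw}
\frac{\theta\,(z^t_\ell-z^{t-1}_\ell)}{1-\theta\sum_{\ell'\in A}z^{t-1}_{\ell'}},
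\end{equation}
and draws nothing with the remaining probability. These numbers are nonnegative and sum to at most one by Theorem~\ref{thm:frac}. By induction on $t$, the denominator is the probability that the task has no alive proposal, and
\begin{equation}\label{eq:marg}
\Pr[\ell\text{ is a proposal at step }t]=\theta z^t_\ell .
\end{equation}
If the denominator is zero, no draw occurs. Different tasks draw independently. Since the vectors $z^t$ are determined by the fault sequence, their proposals are independent.

At the start, each shared resource is labeled \emph{light} or \emph{heavy} by an independent fair coin. An instance is \emph{compatible} if it demands at most $1/2$ of every light resource that it uses, and more than $1/2$ of every heavy resource that it uses. At each step, $\mathtt{Round}$ goes through the compatible proposals that are not running and starts each one that fits. A service runs until its instance dies.

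\begin{theorem}\label{thm:main}
Let $V>0$ and $\varepsilon\in(0,1)$. With suitable parameters, $\Alg$ is non-disruptive, takes time polynomial in the input size and $1/\varepsilon$ per step, and guarantees the following fractions of $V$.
\begin{itemize}
\item[(a)] For arbitrary demands, $(1-\varepsilon)/(2^{d+6}d(d+1))$. In particular, it guarantees $1/1600$ for $\mathbf P$.
\item[(b)] If every demand on a shared resource is at most $(\varepsilon/(2d+4))^3$, it guarantees $(1-\varepsilon)/(8d+8)$. This is $(1-\varepsilon)/24$ for $\mathbf P$.
\end{itemize}
Both bounds hold at every step with $\cK_t\ne\emptyset$.
\end{theorem}
\begin{proof}
Every running instance is the current proposal of its task, and instances start only if they fit. Hence $\cS_t$ is a schedule. The policy never stops an alive instance. The running time is treated in Subsection~\ref{sub:time}.

Take $\beta=4k$, and fix $t$ and $\ell\in\cL_t$. For a shared resource $j$ of $\ell$, let $X_j$ be the total demand on $j$ of the proposals of all other tasks. It is independent of the labels and of the proposal of the task of $\ell$. By Eq.~\eqref{eq:marg}, $\E[X_j]\le\theta$.

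(a) Take $\eta=\varepsilon/3$ and $\theta=1/(4d)$. Suppose that $\ell$ is a compatible proposal but $\ell\notin\cS_t$. Then, on some shared resource $j$ of $\ell$, other running instances use more than $1-a_{j\ell}$. If $j$ is light, this gives $X_j>1/2$. If $j$ is heavy, another compatible instance uses $j$, so again $X_j>1/2$. By Markov's inequality and a union bound, some $X_j$ exceeds $1/2$ with probability at most $2d\theta=1/2$. Thus
\[
\Pr[\ell\in\cS_t]\ge\theta z^t_\ell\cdot2^{-d}\cdot\tfrac12=z^t_\ell/(2^{d+3}d).
\]
Theorem~\ref{thm:frac} gives the claim. For $d=2$ and $\varepsilon=1/25$, the fraction equals $1/1600$.

(b) Omit the labels and regard every instance as compatible. Take $\gamma=\varepsilon/(2d+4)$, $\theta=1-2\gamma$, and $\eta=\varepsilon/6$. Each $X_j$ is a sum of independent variables in $[0,\gamma^3]$ with mean at most one, so its variance is at most $\gamma^3$. A proposal fails to fit on $j$ only if $X_j>1-\gamma$. By Chebyshev's inequality, this has probability at most $\gamma$. Hence $\Pr[\ell\in\cS_t]\ge(1-2\gamma)(1-d\gamma)z^t_\ell\ge(1-\varepsilon/2)z^t_\ell$, and Theorem~\ref{thm:frac} completes the proof.
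\end{proof}

\subsection{Polynomial-Time Implementation}\label{sub:time}
The number $I$ of levels is polynomial in the input size, $\log\beta$, and $1/\eta$. At each step, $\mathtt{Reserve}$ solves a linear program with $O(I^2)$ variables per resource, together with the description of $\cK_t$. Its coefficients have polynomial length at every step, because $f^{t-1}$ lies on a fixed grid.

$\mathtt{Admit}$ makes at most $I$ iterations per resource in each of at most $n+1$ steps. An iteration divides the free space of one slot by an input demand, and multiplies the result by input demands. It therefore adds only polynomially many bits to a common denominator of the stored numbers. $\mathtt{Round}$ makes at most one draw per task and one pass over the proposals. As usual, we count a draw with given rational probabilities as an elementary operation.

\section{Non-Disruptive Recovery Framework}\label{sec:frame}
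This section removes the need for a target, shows what spare capacity achieves, and describes the recovery workflow.

\subsection{Graceful Degradation Without a Target}
\begin{theorem}\label{thm:track}
For $\mathbf P$, there are randomized polynomial-time non-disruptive policies with the following properties.
\begin{itemize}
\item[(a)] Given targets $V_1,\dots,V_Q$ and positive weights $\lambda_q$ with sum at most one, a single policy guarantees a fraction $\lambda_q/1600$ of $V_q$ for every $q$.
\item[(b)] A policy that is given no target satisfies, at every step with $\OPT_t>0$,
\[
\E[u(\cS_t)]=\Omega\Bigl(\frac{\OPT_t}{\Lambda_t\log^2\Lambda_t}\Bigr),
\]
where $\Lambda_t=2+\log_2(\OPT_0/\OPT_t)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The prices do not depend on the target. Run one copy of $\mathtt{Reserve}$ for each $V_q$, with output $\mu^{t,q}$, and give $\mathtt{Admit}$ the reservation $\mu^t=\sum_q\lambda_q\mu^{t,q}$. By Eq.~\eqref{eq:rev}, $\Rev(\mu^{t,q},c^t)\le u(z^t)/\lambda_q$. Thus Eq.~\eqref{eq:key} holds for every attainable $V_q$, with $u(z^t)/\lambda_q$ in place of $u(z^t)$. The rounding is unchanged.

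(b) Let $W$ be the optimum of the linear relaxation of $\mathbf P$ before any fault. Theorem~\ref{thm:main} with $V=W$ and $t=0$ shows that $\OPT_0\le W\le1600\,\OPT_0$. Use the targets $V_q=W/2^q$ for $1\le q\le1+\lceil\log_2(W/u_{\min})\rceil$. Take weights with sum one, proportional to $1/(q\lceil\log_2(q+1)\rceil^2)$; this series converges. If $\OPT_t>0$, then $\OPT_t\ge u_{\min}$, so there is a least $q$ with $V_q\le\OPT_t$. It satisfies $V_q\ge\OPT_t/2$, and hence $q=O(\Lambda_t)$. Now apply part (a).
\end{proof}

\subsection{Near-Optimal Recovery With Spare Capacity}
An operator may prefer to install more capacity and keep almost the whole target. When each task has a fixed utility, the required factor is also independent of the system size and the number of faults.

\begin{theorem}\label{thm:spare}
Suppose that all instances of the same task have equal utility, and let $V>0$ and $\varepsilon\in(0,1)$. With $O(d/\varepsilon^2)$ times the capacity on each shared resource, a randomized polynomial-time non-disruptive policy guarantees a fraction $1-\varepsilon$ of $V$. Here $\OPT_t$ refers to the original capacities.
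\end{theorem}
\begin{proof}
Run $\mathtt{Reserve}$ with $\eta=1$ and $\beta=18k/\varepsilon$, and let $\Gamma=3(\beta+1)/\varepsilon$. We use capacity $2\Gamma+1=O(d/\varepsilon^2)$ on each shared resource.

In $\mathtt{Admit}$, give shared resources slots of size $\Gamma\mu^t_{ji}$ and charge no price for tasks. Call a task \emph{full} if the values $z_\ell$ of its instances sum to one. An instance is now affordable if its task is not full and its utility exceeds its price on shared resources. We raise it until a slot or the task is full.

Consider the end of a step with $\cK_t\ne\emptyset$, and set $c^t_j=1$ for every task resource $j$. As in Eq.~\eqref{eq:rev}, $\Rev(\mu^t,c^t)\le u(z^t)/\Gamma$. A full task contributes at least as much utility to $z^t$ as to $x^t$. The other tasks contribute at most $\Loss(x^t,c^t)$ to $x^t$, since none of their instances is affordable. By Theorem~\ref{thm:reserve},
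\[
V\le u(z^t)+\frac{\beta+1}{\Gamma}u(z^t)+\frac{6kV}{\beta}=\Bigl(1+\frac\varepsilon3\Bigr)u(z^t)+\frac{\varepsilon V}3 .
\]
Hence $u(z^t)\ge(1-2\varepsilon/3)V$.

Run $\mathtt{Round}$ with $\theta=1$ and no labels. The variables $X_j$ from the proof of Theorem~\ref{thm:main} now have mean and variance at most $\Gamma$. A proposal fails to fit on $j$ only if $X_j>2\Gamma$, which has probability at most $1/\Gamma$. Since $d/\Gamma\le\varepsilon/3$, we get $\E[u(\cS_t)]\ge(1-\varepsilon/3)u(z^t)\ge(1-\varepsilon)V$.
\end{proof}

\subsection{Recovery Workflow}
The link-state mechanism of~\cite{gao2026} can supply the sets $\cL_t$. After a fault, the scheduler recomputes hop counts, deletes the instances that can no longer meet their deadlines, and runs one step of $\Alg$. It issues grants only for newly started services. The reservation and the fractional schedule are deterministic functions of the fault history. A replacement scheduler can therefore rebuild them if that history is replicated, and it can collect the proposals and labels from the EDs and ESs.

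ESs that the scheduler cannot reach are treated as failed. A repaired component is treated as failed until the policy is restarted. In both cases $\OPT_t$ is measured without these components.

\section{Limits of Non-Disruptive Recovery}\label{sec:limits}
The bounds in this section hold regardless of running time. The first two use the following systems of type $\mathbf P$. A \emph{gateway} is an ES with enough bandwidth for all its tasks, but with a processor too slow for their deadlines. A \emph{worker} is an ES with one computing unit that no ED can reach by radio. Initially, every gateway has a link to every worker. Each task reaches one gateway, has one utility value, and has a deadline that allows one hop but no more. Thus every worker runs at most one task. We write $N$ for the total number of tasks and ESs.

\subsection{Deterministic Policies}
\begin{theorem}\label{thm:det}
For $\mathbf P$, a deterministic non-disruptive policy cannot guarantee more than an $O(\log\log N/\log N)$ fraction of a target. This holds even if only links fail and $\OPT_t$ never changes.
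\end{theorem}
\begin{proof}
Fix $L\ge3$ and $B=2L$. For $s=1,\dots,L$, class $s$ has its own gateway and $B^s$ tasks of utility $B^{-s}$. There are $\sum_sB^s$ workers, and $V=\OPT_0=L$. The adversary maintains an index $r$ and a set $Z$ of $\sum_{s<r}B^s$ workers with four properties.
\begin{itemize}
\item Every worker in $Z$ runs a service that will never die.
\item Gateways of classes $s<r$ have links only to $Z$, and these classes can be assigned entirely to $Z$.
\item The policy earns at most $1/L$ from each class $s<r$.
\item Gateways of classes $s\ge r$ have all their links.
\end{itemize}
These properties imply that the optimum is $L$. They hold initially with $r=1$ and $Z=\emptyset$.

Suppose the policy earns at least $1/L$ from some class $r'>r$. It then runs at least $2B^{r'-1}\ge\sum_{s<r'}B^s$ tasks of that class. Add workers running such tasks to $Z$, obtaining a set $Z'$ of size $\sum_{s<r'}B^s$. For $r\le s<r'$, cut all links from gateway $s$ to workers outside $Z'$. No service on $Z'$ dies, now or in later rounds, and these classes can be assigned entirely to $Z'\setminus Z$. The policy can never start another task of such a class $s$. Its surviving tasks of class $s$ lie in $Z$, so they earn at most $2B^{r-1}B^{-s}\le1/L$. The properties therefore hold for $r'$ and $Z'$.

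The index increases in each round, so the process stops. At that point class $r$ earns at most $1$, and every other class earns at most $1/L$. The total is at most $2=2V/L$, while $N=L^{O(L)}$. Since the policy is deterministic, this fault sequence can be fixed in advance.
\end{proof}

In particular, running $\mathtt{FastSA}$ or a deterministic exact solver on the capacity left free by surviving services gives no constant guarantee.

\subsection{Multiple Targets and Repairs}
\begin{theorem}\label{thm:many}
The following hold for randomized non-disruptive policies for $\mathbf P$, even if only ESs fail.
\begin{itemize}
\item[(a)] For every $Q\ge2$, there is a system with $Q$ targets in which no policy guarantees more than a fraction $2/Q$ of all of them. Moreover, for large $R$, no policy guarantees more than an $O(\log\log R/\log R)$ fraction of $\OPT_t$ at all steps with $\OPT_t\ge\OPT_0/R$.
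\item[(b)] If ESs may be repaired and $\OPT_t$ may use them, no policy guarantees more than an $O(\log\log N/\log N)$ fraction of a single target.
\end{itemize}
\end{theorem}
\begin{proof}
For $q=1,\dots,Q$, class $q$ has its own gateway and $n_q$ tasks of utility $B^q$, where $n_1>\dots>n_Q=1$. At stage $1$, a set $W_1$ of $n_1$ workers is alive. At stage $q>1$, the surviving workers form a uniformly random subset $W_q\subset W_{q-1}$ of size $n_q$. Let $F_q$ be the fraction of $W_q$ that runs tasks of class $q$ at stage $q$.

Given the history up to stage $q$, the last surviving worker is uniform in $W_q$. So it runs a task of class $q$ at stage $q$ with probability $\E[F_q]$. These events are disjoint, because a service on that worker never ends. Hence some $q$ has $\E[F_q]\le1/Q$. Put $V_q=n_qB^q$. At stage $q$, the optimum is at least $V_q$, class $q$ earns $F_qV_q$, and the earlier classes together earn at most $V_q/B$.

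(a) Take $B=2Q+1$ and $n_q=B^{2(Q-q)}$, so that $V_q=B^{2Q-q}$. The later classes have total utility at most $V_q/(B-1)$. The expected utility at the chosen stage is thus at most $2V_q/Q$. By averaging, the same bound holds for some fixed fault sequence. Also $\OPT_0\le2V_1$, so the optimum falls by a factor of at most $2B^{Q-1}$. For a given $R$, we may therefore take $Q=\Omega(\log R/\log\log R)$.

(b) Take $B=Q$ and $n_q=B^{Q-q}$, so that every $V_q$ equals $V=B^Q$. Let gateway $q$ be down until stage $q$. The later classes earn nothing, so the expected utility at the chosen stage is at most $2V/Q$. Here $N=Q^{O(Q)}$.
\end{proof}

\subsection{Number of Resources per Service}
\begin{theorem}\label{thm:d}
Let $d\ge1$ and $\varepsilon>0$, and allow arbitrary deletions of instances. No randomized non-disruptive policy guarantees a fraction $1/d+\varepsilon$ of a target in all systems with $d$ shared resources per instance, even if the demands on them are arbitrarily small.
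\end{theorem}
\begin{proof}
The shared resources are the leaves of a complete $B$-ary tree of depth $d$. Choose a leaf $j^*$ uniformly at random. Let $T_t$ be the set of $B^{d-t}$ leaves below its ancestor at depth $t$. Let $H$ be a large multiple of $(B-1)B^{d-1}$. For each tuple $(j_0,\dots,j_{d-1})$ of leaves, create $H$ tasks, each with one instance of utility $1/H$. Position $s$ of the tuple demands $\alpha_s=(B-1)B^{d-s-1}/H$ of leaf $j_s$, and demands on the same leaf add up. At step $t=1,\dots,d-1$, delete every instance that has no position $s\le t$ with $j_s\in T_t$.

Choose $H$ instances such that, for every $s$, position $s$ is spread evenly over $T_s\setminus T_{s+1}$. They are never deleted, and they put load at most one on each leaf. Thus the target $V=1$ is always attainable.

Let $\Delta_t$ be the expected utility of the instances started at step $t$, and let $\Delta=\sum_{t<d}\Delta_t$. An instance started at step $t$ has a position $s\le t$ with $j_s\in T_t$ and demand $\alpha_s\ge\alpha_t$. With probability $1/|T_t|$ we have $j_s=j^*$, and then the instance is never deleted. The expected final load on $j^*$ is therefore at least
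\[
\textstyle\sum_{t<d}H\Delta_t\,\alpha_t/|T_t|=(1-1/B)\Delta .
\]
Hence $\Delta\le B/(B-1)$. An instance running at step $t-1$ survives step $t$ with probability at most $d/B$. So $\E[u(\cS_t)]\le\Delta_t+(d/B)\Delta$. For a step with $\Delta_t\le\Delta/d$, this is at most $(1/d+d/B)B/(B-1)$, which is below $1/d+\varepsilon$ for large $B$. Averaging over $j^*$ gives a fixed fault sequence with the same bound.
\end{proof}

Together with Theorem~\ref{thm:main}(b), this shows that the best guarantee for small demands and arbitrary deletions is $\Theta(1/d)$.

\section{Conclusion}\label{sec:conclusion}
This paper showed that a constant-factor guarantee under faults does not require rescheduling healthy services. For known tasks and permanent faults that are independent of its random choices, $\Alg$ keeps a constant fraction of a given target in expectation for as long as that target is attainable. Without a target, the loss depends only on how far the optimum has fallen, and this dependence is nearly optimal.

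The study is theoretical. $\Alg$ solves a linear program after each fault, and its constant for large demands is far from the static ratio $1/10$. Improving that constant, finding a near-linear-time reservation rule, and coordinating schedulers across a partitioned backhaul remain open.

\begin{thebibliography}{99}
\bibitem{gao2026} C.~Gao, Y.~Gao, M.~Yuhas, and A.~Easwaran, ``Fault-tolerant offloading framework for real-time applications in mobile edge computing,'' arXiv:2610.26142, 2026.
\bibitem{aap} B.~Awerbuch, Y.~Azar, and S.~Plotkin, ``Throughput-competitive on-line routing,'' in \emph{Proc. FOCS}, 1993.
\bibitem{bn} N.~Buchbinder and J.~Naor, ``Online primal-dual algorithms for covering and packing,'' \emph{Math. Oper. Res.}, vol.~34, 2009.
\bibitem{korupolu} M.~Korupolu, A.~Meyerson, R.~Rajaraman, and B.~Tagiku, ``Coupled and $k$-sided placements: Generalizing generalized assignment,'' \emph{Math. Program.}, vol.~154, pp.~493--514, 2015.
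\bibitem{bkns} N.~Bansal, N.~Korula, V.~Nagarajan, and A.~Srinivasan, ``Solving packing integer programs via randomized rounding with alterations,'' \emph{Theory Comput.}, vol.~8, 2012.
\bibitem{bgs} A.~Bernstein, M.~Probst Gutenberg, and T.~Saranurak, ``Deterministic decremental reachability, SCC, and shortest paths via directed expanders and congestion balancing,'' in \emph{Proc. FOCS}, 2020.
\bibitem{cst} J.~Chen, A.~Sidford, and T.-W.~Tu, ``Entropy regularization and faster decremental matching in general graphs,'' arXiv:2312.09077, 2023.
\bibitem{bbls} S.~Bhattacharya, N.~Buchbinder, R.~Levin, and T.~Saranurak, ``Chasing positive bodies,'' in \emph{Proc. FOCS}, 2023.
\bibitem{abfp} Y.~Azar, U.~Bhaskar, L.~Fleischer, and D.~Panigrahi, ``Online mixed packing and covering,'' in \emph{Proc. SODA}, 2013.
\bibitem{fkls} M.~Feldman, G.~Kehne, R.~Levin, and S.~Sarkar, ``Dynamic contention resolution schemes,'' arXiv:2609.21993, 2026.
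\bibitem{ghosh} S.~Ghosh, R.~Melhem, and D.~Moss\'e, ``Fault-tolerance through scheduling of aperiodic tasks in hard real-time multiprocessor systems,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol.~8, 1997.
\bibitem{mmo} J.~Matuschke, S.~T.~McCormick, and G.~Oriolo, ``Rerouting flows when links fail,'' arXiv:1704.07067, 2017.
\bibitem{repair} M.~Khodabandehlou, J.~Coleman, B.~Krishnamachari, and K.~Chan, ``Schedule repair for DAG workflows under link disruptions,'' arXiv:2609.34048, 2026.
\bibitem{rss} A.~Rakhlin, O.~Shamir, and K.~Sridharan, ``Relax and randomize: From value to algorithms,'' in \emph{Proc. NIPS}, 2012.
\bibitem{brier} G.~W.~Brier, ``Verification of forecasts expressed in terms of probability,'' \emph{Monthly Weather Review}, vol.~78, 1950.
\bibitem{fsz} M.~Feldman, O.~Svensson, and R.~Zenklusen, ``Online contention resolution schemes,'' in \emph{Proc. SODA}, 2016.
\bibitem{anr} Y.~Azar, J.~Naor, and R.~Rom, ``The competitiveness of on-line assignments,'' \emph{J. Algorithms}, vol.~18, 1995.
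\bibitem{cc} A.~Charnes and W.~W.~Cooper, ``Programming with linear fractional functionals,'' \emph{Naval Res. Logist. Quart.}, vol.~9, 1962.
\end{thebibliography}

\end{document}
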